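\documentclass{article}

\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{PCA of gradient descent on arbitrary smooth losses\\
with comparison to high dimensional random walks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
A few principal components usually account for most of the variance of a
training trajectory. This has been explained for random walks and for
quadratic losses, where the trajectory can be written down. We determine, up
to a constant factor, how much variance can lie outside the first $k$
components when gradient descent or SGD is run for $n$ steps, at a constant
stable learning rate, on an arbitrary smooth loss in arbitrary dimension. For
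gradient descent on any convex loss the unexplained fraction is
$O((\log n/k)^3)$. On any smooth nonconvex loss it is $O(n/k^2)$. Thus
$O(\log n)$ and $O(\sqrt n)$ components, respectively, always suffice, and
both orders are attained. On a convex loss, gradient noise adds at most a
constant times the residual variance of a random walk in flat space. The
general law has four terms, and we construct a trajectory attaining each. The
law fails at every learning rate above the stability threshold. It implies
that the spectrum of a random walk can only come from noise or from negative
curvature, and we show that negative curvature alone can reproduce the
Lissajous curves of a random walk exactly.
\end{abstract}

\section{Introduction}

A neural network may have billions of parameters, yet the path they trace
during training can often be drawn on a page. \citet{lorch} and \citet{li}
applied principal component analysis (PCA) to the iterates of the optimizer,
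and the latter found between 40\% and 90\% of the variance in two components.
\citet{mao24} found a similar concentration in the space of predictions. It
is tempting to read these observations as discoveries about the loss
landscapes of neural networks.

\citet{asd}, building on \citet{moore}, showed that this reading is unsafe. A
high dimensional random walk sees no landscape at all, but its $k$th
component carries a fraction $6/(\pi^2k^2)$ of the variance, and its PCA
projections are Lissajous curves much like those of a ResNet. They also
treated walks with momentum and walks in a quadratic potential. Later theory
has likewise relied on linear dynamics. \citet{mao25} bound the PCA spectrum
for linear models and kernel machines, using the rapid decay of singular
values of matrices with displacement structure \citep{bt}. For general convex
losses there are bounds on the length of the trajectory \citep{gupta}, but we
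know of no sharp bounds on its spectrum. The underlying question has
therefore remained open. How high dimensional can a training trajectory be
when the landscape is arbitrary, and what does an observed spectrum say about
that landscape?

We answer this question for gradient descent and stochastic gradient descent
(SGD) with a constant learning rate $\eta$. Suppose that the Hessians of the
minibatch losses have eigenvalues in $[-\ell,L]$, with $\ell\le L$ and
$\eta L<2$. Let $\sigma^2$ bound the variance of the noise in one update, and
let $K=\eta\ell n$ be the negative curvature accumulated over $n$ steps. If
$V$ is the total variance of the trajectory and $R_k$ is the variance outside
the first $k$ components, we prove that
\begin{equation}\label{eq:main}
\E R_k\;\le\;C\left[\left(\frac{\log^3(en/k)}{k^3}
+\frac{K^2}{k^2(k+K)}\right)\E V
+\frac{\sigma^2n}{k}\left(1+\frac Kk\right)\right],
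\end{equation}
where $C$ depends only on $\eta L$. No assumption is made on the dimension,
the initialization, or the existence of a minimum. We then show that each of
the four terms is attained. Three of the extremal trajectories are built from
processes that \citet{asd} used as toy models: a walk with decaying steps, a
walk with momentum, and an Ornstein-Uhlenbeck process. We also give an
inequality with a sharp constant for gradient flow, and apply the results to
a nonlinear network.

Our approach is to show that a trajectory can bend only by slowing down, by
using negative curvature, or by being pushed by noise. It has two ancestors
in the theory of convex gradient flows. One is the smoothing estimate of
\citet{brezis}. The other is the theorem of \citet{savare} that solutions of
parabolic variational inequalities have $3/2$ derivatives in time in a Besov
sense, which is the regularity behind the exponent $3$ in Eq.~\ref{eq:main}.
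We need estimates that hold for explicit steps, with noise and without
convexity, and that are measured against the variance of the trajectory
itself. We control the noise with the coupling of \citet{hardt}, and we build
the extremal losses with the interpolation theorem of \citet{taylor}.

\section{PCA of gradient descent in a general potential}
\label{sec:upper}

\subsection{Preliminaries}

We say that $F:\mathbb R^d\to\mathbb R$ has \emph{curvature in
$[-\kappa,\beta]$} if both $F+\frac\kappa2\|x\|^2$ and
$\frac\beta2\|x\|^2-F$ are convex. We absorb the learning rate into the loss,
so that $\kappa=\eta\ell$ and $\beta=\eta L$, and we assume
$0\le\kappa\le2$ and $0<\beta<2$. Starting from a fixed $x_1$, the process is
\begin{equation}\label{eq:sgd}
x_{t+1}=x_t-\nabla F_t(x_t)=x_t-g_t+\xi_t,\qquad g_t=\nabla f(x_t).
\end{equation}
The $F_t$ are independent random functions with curvature in
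$[-\kappa,\beta]$. They need not be identically distributed, but
$\E F_t=f$ and $\E\nabla F_t=\nabla f$ for all $t$. In particular $f$ also
has curvature in $[-\kappa,\beta]$. We assume that
$\sigma_t^2=\E\|\xi_t\|^2\le\sigma^2$. Gradient descent is the case
$\sigma=0$, and a random walk is the case $f=0$ with $F_t$ linear.

Let $\bar x$ be the mean of $x_1,\dots,x_n$, and let
$\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of
$\frac1n\sum_t(x_t-\bar x)(x_t-\bar x)^T$. We write
\[
R_k=\sum_{j>k}\lambda_j,\qquad V=R_0,\qquad K=\kappa n,\qquad
\Lambda=\log(en/k).
\]
Recall that $nR_k$ is the minimum of $\sum_t\|x_t-\bar x-y_t\|^2$ over all
sequences $(y_t)$ of rank at most $k$. The constant $C$, and the constants
hidden in $\lesssim$, $\gtrsim$ and $\asymp$, depend only on $\beta$.

We use the curvature through two inequalities. Let $F$ have curvature in
$[-\kappa,\beta]$, and put $\Delta x=y-x$ and
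$\Delta g=\nabla F(y)-\nabla F(x)$. The first is
\begin{equation}\label{eq:curv1}
-\tfrac\kappa2\|\Delta x\|^2\le F(y)-F(x)-\ip{\nabla F(x)}{\Delta x}
\le\tfrac\beta2\|\Delta x\|^2 .
\end{equation}
Next, cocoercivity of the gradient of $F+\frac\kappa2\|x\|^2$
\citep[Theorem 2.1.5]{nesterov} says that
$\ip{\Delta g+\kappa\Delta x}{\beta\Delta x-\Delta g}\ge0$. Expanding this,
and then using $\ip{\Delta g}{\Delta x}\ge-\kappa\|\Delta x\|^2$, we obtain
\begin{equation}\label{eq:curv2}
\|\Delta x-\Delta g\|^2
\le(1+\beta\kappa)\|\Delta x\|^2-(2-\beta+\kappa)\ip{\Delta g}{\Delta x}
\le(1+\kappa)^2\|\Delta x\|^2 .
\end{equation}

\subsection{Distances along the trajectory}

The argument follows the averages
\begin{gather*}
\phi_t=\E f(x_t),\qquad D(s,t)=\E\|x_s-x_t\|^2,\qquad v_s=D(s,s+1),\\
B(s,t)=\phi_t-\phi_s-\E\ip{g_s}{x_t-x_s},\qquad N(s,t)=\E\ip{\xi_s}{x_t}.
\end{gather*}
They are finite because $\nabla f$ is Lipschitz. By Eq.~\ref{eq:curv1},
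$-\frac\kappa2D\le B\le\frac\beta2D$.

The noise $\xi_s$ has mean zero given the past, so $N(s,t)=0$ for $t\le s$.
For $t>s$, let $x_t'$ be the iterate obtained by replacing $F_s$ with $f$ and
keeping all other $F_u$. The pair $(x_s,x'_t)$ is independent of $F_s$, so
$\E\ip{\xi_s}{x'_t}=0$. By Eq.~\ref{eq:curv2},
$\|x_t-x'_t\|\le(1+\kappa)^{t-s-1}\|\xi_s\|$. Hence
\begin{equation}\label{eq:response}
|N(s,t)|\le(1+\kappa)^{t-s-1}\sigma^2\qquad(t>s).
\end{equation}

Expanding $\|(x_s-x_t)+(x_{s+1}-x_s)\|^2$ gives, for all $s$ and $t$,
\begin{equation}\label{eq:identity}
D(s+1,t)-D(s,t)=v_s+2(\phi_t-\phi_s)-2B(s,t)-2N(s,t).
\end{equation}
Since $v_s=\E\|g_s\|^2+\sigma_s^2$, we also have
\begin{equation}\label{eq:v}
v_s=\phi_s-\phi_{s+1}+B(s,s+1)+\sigma_s^2 ,
\end{equation}
and the bound $B(s,s+1)\le\frac\beta2v_s$ turns this into
\begin{equation}\label{eq:descent}
(1-\beta/2)\,v_s\le\phi_s-\phi_{s+1}+\sigma^2 .
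\end{equation}

\subsection{The loss within a window}

We now fix an integer $m\ge1$ and a window of $24m+1$ consecutive times
inside $[1,n]$. We relabel these times as $J=[-12m,12m]$ and set
\[
\omega_t=\E\|x_t-\bar x\|^2,\qquad W=\sum_{t\in J}\omega_t,\qquad
P=\frac{(1+\kappa m)W}{m^2}.
\]
Note that $D(s,t)\le2\omega_s+2\omega_t$. For $i=1,\dots,9$, fix a smooth
function $\chi_i:\mathbb R\to[0,1]$ that equals $1$ on $[-i,i]$ and vanishes
outside $(-i-1,i+1)$, and let $w^{(i)}_t=\chi_i(t/m)$.

Our first goal is to show that the loss cannot vary much in a window where
$W$ is small. We begin with a crude bound. For $|s|,|t|\le10m$,
\[
\phi_s-\phi_t=\E\ip{g_s}{x_s-x_t}-B(s,t)
\le\tfrac12v_s+\tfrac{1+\kappa}2D(s,t)
\lesssim\omega_s+\omega_{s+1}+\omega_t .
\]
The same holds with $s$ and $t$ exchanged. Thus
$\sum_{|s|\le10m}|\phi_s-\bar\phi|\lesssim W$, where $\bar\phi$ is the mean
of $\phi$ over this range. Multiply Eq.~\ref{eq:descent} by $w=w^{(9)}$ and
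sum. Since
$\sum_sw_s(\phi_s-\phi_{s+1})=\sum_s(w_s-w_{s-1})(\phi_s-\bar\phi)$, we get
\begin{equation}\label{eq:crude}
\sum_{|s|\le9m}v_s\lesssim W/m+m\sigma^2 .
\end{equation}

Now let $\psi$ be a real sequence supported in $[-9m,9m]$, with
$\sum_s\psi_s=0$ and $|\psi_{s+1}-\psi_s|\le1/m$. Write $\psi=p-p'$, where
$p=\max(\psi,0)+w^{(1)}$ and $p'=\max(-\psi,0)+w^{(1)}$. These two sequences
are nonnegative and $O(1)$, have increments $O(1/m)$, and have the same sum
$M\asymp m$. By Eq.~\ref{eq:identity},
\[
2(\phi_s-\phi_t)\le[D(s,t)-D(s+1,t)]+v_s+\kappa D(s,t)-2N(s,t).
\]
We multiply by $p_sp'_t/M$ and sum over $s$ and $t$. The left side becomes
$2\sum_s\psi_s\phi_s$. On the right, the bracket contributes $O(W/m)$ after
summation by parts in $s$, because $\sum_{s,t\in J}D(s,t)\lesssim mW$. The
second term contributes $O(W/m+m\sigma^2)$ by Eq.~\ref{eq:crude}, and the
third contributes $O(\kappa W)$.

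For the last term, put $Z=\sum_sp_s\xi_s$. The $\xi_s$ are uncorrelated, so
$\E\|Z\|^2\lesssim m\sigma^2$. For every $u\in[-10m,-9m]$ we have
$\E\ip Z{x_u}=0$, and therefore
\[
\Big|\sum_sp_sN(s,t)\Big|=|\E\ip Z{x_t-x_u}|\le\E\|Z\|^2+D(u,t).
\]
Averaging over $u$, and over $t$ with weights $p'_t/M$, gives
$O(m\sigma^2+W/m)$. The four contributions total $O(mP+m\sigma^2)$, and the
same argument applies to $-\psi$. By homogeneity, every $\psi$ with support
in $[-9m,9m]$ and sum zero satisfies
\begin{equation}\label{eq:loss}
\Big|\sum_s\psi_s\phi_s\Big|\lesssim
m^2(P+\sigma^2)\max_s|\psi_{s+1}-\psi_s| .
\end{equation}

\subsection{How far the trajectory moves}

Multiply Eq.~\ref{eq:descent} by $w=w^{(8)}$ and sum. Applying
Eq.~\ref{eq:loss} to $\psi_s=w_s-w_{s-1}$ improves Eq.~\ref{eq:crude} to
\[
\sum_{|s|\le8m}v_s\lesssim P+m\sigma^2 .
\]
Next let $w=w^{(5)}$ and $0\le r<2m$. Eq.~\ref{eq:loss} with
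$\psi_t=w_t-w_{t-r}$ gives
\[
\sum_tw_t(\phi_t-\phi_{t+r})\lesssim r(P+\sigma^2)\lesssim rP+m\sigma^2 .
\]
Put $A(r)=\sum_tw_tD(t+r,t)$. Taking $s=t+r$ in Eq.~\ref{eq:identity}, so
that $N(s,t)=0$, we find
\[
A(r+1)\le(1+\kappa)A(r)+C\big((r+1)P+m\sigma^2\big),\qquad A(0)=0 .
\]
It follows that
\begin{equation}\label{eq:first}
\sum_{|t|\le5m}D(t,t+r)\lesssim r^2P+rm\sigma^2
\qquad(1\le r\le2m,\ \ \kappa r\le4).
\end{equation}
The two terms are a drift and a diffusion.

\subsection{How much the trajectory bends}

For an integer $1\le h\le m$, we measure bending at scale $h$ by
\begin{equation}\label{eq:Q}
Q_t(h)=\E\|x_{t+2h}-2x_{t+h}+x_t\|^2
=2D(t,t+h)+2D(t+h,t+2h)-D(t,t+2h).
\end{equation}

Suppose first that $\kappa h>2$, and let $r=\lfloor2/\kappa\rfloor\ge
1/\kappa$. A displacement over $h$ steps is a sum of at most $2h/r$
displacements over at most $r$ steps each. We drop the negative term in
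Eq.~\ref{eq:Q} and use Cauchy-Schwarz and Eq.~\ref{eq:first} to get
\begin{equation}\label{eq:long}
\sum_{|t|\le m}Q_t(h)\lesssim(h/r)^2(r^2P+rm\sigma^2)
\le h^2P+\kappa h^2m\sigma^2 .
\end{equation}

Suppose now that $\kappa h\le2$. In this case most of the drift cancels in
Eq.~\ref{eq:Q}. The reason is that $B$ is small on average, so that $f$ is
nearly linear along the trajectory. To see this, we compare the trajectory
with its own shift by $r$ steps, where $1\le r\le2h$. Let
$\Delta x=x_{t+r}-x_t$ and $\Delta g=g_{t+r}-g_t$, and write
$D_t=D(t,t+r)$. Since
$\Delta x-\Delta g=(x_{t+r+1}-x_{t+1})-(\xi_{t+r}-\xi_t)$,
Eq.~\ref{eq:response} gives
\[
\E\|\Delta x-\Delta g\|^2
\ge D_{t+1}-2\E\ip{\xi_{t+r}-\xi_t}{x_{t+r+1}-x_{t+1}}
\ge D_{t+1}-C\sigma^2 .
\]
Consider the sum of two nonnegative terms
\[
U_t=\big[B(t,t+r)+\tfrac\kappa2D_t\big]+\big[B(t+r,t)+\tfrac\kappa2D_t\big]
=\E\ip{\Delta g}{\Delta x}+\kappa D_t .
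\]
The first inequality in Eq.~\ref{eq:curv2}, applied to $f$, shows that
\[
(2-\beta)U_t\le D_t-D_{t+1}+4\kappa D_t+C\sigma^2 .
\]
We multiply by $w^{(4)}_t$, sum by parts, and use Eq.~\ref{eq:first}. Because
$|B(t,t+r)|+|B(t+r,t)|\le U_t+\kappa D_t$ and $(\kappa+1/m)h\le3$, the result
is
\begin{equation}\label{eq:bregman}
\sum_{|t|\le4m}\big(|B(t,t+r)|+|B(t+r,t)|\big)
\lesssim(\kappa+1/m)h^2P+m\sigma^2 .
\end{equation}

Now substitute Eq.~\ref{eq:v} into Eq.~\ref{eq:identity} and sum over $s$:
\begin{equation}\label{eq:split}
D(t,t+r)=\sum_{s=t}^{t+r-1}(2\phi_t-\phi_s-\phi_{s+1})
+\sum_{s=t}^{t+r-1}\big(B(s,s+1)-2B(s,t)+\sigma_s^2\big).
\end{equation}
We insert this into the three terms of Eq.~\ref{eq:Q} and estimate
$\sum_tw_tQ_t(h)$ with $w=w^{(1)}$. The second sum in Eq.~\ref{eq:split} has
$O(h)$ terms, so it contributes at most $Ch$ times the right side of
Eq.~\ref{eq:bregman}.

The first sum contributes to $Q_t(h)$ an expression
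$\sum_{j=0}^{2h}c_j\phi_{t+j}$, where the $c_j$ do not depend on $t$ and
$\sum_j|c_j|\lesssim h$. If $\phi_t$ were an affine function $a-bt$, that sum
would equal $br^2$, and the expression would be $b(2h^2+2h^2-4h^2)=0$. Hence
$\sum_jc_j=\sum_jjc_j=0$. We have
\[
\sum_tw_t\sum_jc_j\phi_{t+j}=\sum_s\psi_s\phi_s,\qquad
\psi_s=\sum_jc_jw_{s-j},
\]
and $\psi$ has sum zero and support in $[-2m,4m]$. The function
$\tau\mapsto\chi_1((\tau+1)/m)-\chi_1(\tau/m)$ has second derivative
$O(m^{-3})$, so Taylor's theorem gives
$|\psi_{s+1}-\psi_s|\lesssim h^3/m^3$. By Eq.~\ref{eq:loss} this contribution
is $O(h^3(P+\sigma^2)/m)$. Since $Q_t\ge0$ and $h\le m$, we conclude that
\begin{equation}\label{eq:short}
\sum_{|t|\le m}Q_t(h)\lesssim(\kappa+1/m)h^3P+hm\sigma^2 .
\end{equation}
Eqs.~\ref{eq:long} and~\ref{eq:short} together say that, for all
$1\le h\le m$,
\begin{equation}\label{eq:second}
\sum_{|t|\le m}Q_t(h)\lesssim\mathcal E(h)
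\equiv h^2P\min\{1,(\kappa+1/m)h\}+\sigma^2mh(1+\kappa h).
\end{equation}

\subsection{Approximation of the trajectory by a polygon}

Let $I\subset[0,m-1]$ be a block of times in the window, and let $q\ge1$ be
real. We claim that $(x_t-\bar x)_{t\in I}$ has an approximation of rank at
most $5q$ whose expected total squared error is at most a constant times
\begin{equation}\label{eq:block}
\mathcal E(m/q)=\frac{1+\kappa m}{q^2}
\min\Big\{1,\frac{1+\kappa m}q\Big\}W
+\frac{\sigma^2m^2}q\Big(1+\frac{\kappa m}q\Big).
\end{equation}
If $q>m$, the sequence itself will do. Otherwise let $h$ be the largest power
of two not exceeding $m/q$, and draw an offset $a$ uniformly from
$\{0,\dots,h-1\}$, independently of the trajectory. Let $y^{(r)}$ be the
piecewise linear interpolant of $x_t-\bar x$ at the knots $a+r\mathbb Z$. On
$I$, the sequence $y^{(h)}$ has rank at most $m/h+3\le5q$, and $y^{(1)}$ is
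exact.

Let $r\le h/2$ be a power of two. On a cell $[t,t+2r]$ with
$t\in a+2r\mathbb Z$, the difference $y^{(r)}-y^{(2r)}$ has norm at most
$\frac12\|x_{t+2r}-2x_{t+r}+x_t\|$. Every cell that meets $I$ has $|t|\le m$,
and a given $t$ begins a cell with probability $1/(2r)$. Therefore
\[
\E\sum_{s\in I}\|y^{(r)}_s-y^{(2r)}_s\|^2\le\frac14\sum_{|t|\le m}Q_t(r)
\lesssim\mathcal E(r)\le\frac rh\,\mathcal E(m/q).
\]
The square roots of these bounds form a geometric series in $r$, so the
triangle inequality proves the claim.

It remains to cover $[1,n]$ by blocks and to share $k$ components among them.
We may assume that $k\ge C_0\Lambda$ for a large constant $C_0\ge64$, since
otherwise Eq.~\ref{eq:main} follows from $R_k\le V$. Let
$\delta(t)=\min(t-1,n-t)$, and let $m_0$ be the largest power of two not
exceeding $k/64$. At most $k/2$ times have $\delta(t)<16m_0$, and we keep
those iterates exactly.

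For each power of two $m\ge m_0$, divide $\{t:16m\le\delta(t)<32m\}$ into at
most $32$ blocks of at most $m$ consecutive times. Attach to each block the
window of radius $12m$ about its left endpoint. This window lies in $[1,n]$,
and $4m\le\delta(t)<44m$ on it. Each time thus belongs to a bounded number of
windows, and the quantities $W$ sum to $O(n\,\E V)$. For blocks of scale $m$
we choose
\[
q=c_1k\left(\frac1\Lambda+\sqrt{\frac mn}\right).
\]
Only $O(\Lambda)$ scales occur, and they all have $m\le n$. A small constant
$c_1$ therefore makes the ranks $5q$ sum to at most $k/2$. Taking
$C_0\ge1/c_1$ ensures that $q\ge1$.

If $\kappa m\le1$, the coefficient of $W$ in Eq.~\ref{eq:block} is
$O(q^{-3})=O(\Lambda^3/k^3)$. If $\kappa m>1$, put $u=m/n\le1$. The
coefficient is then at most a constant times
\[
\min\Big\{\frac{Ku}{k^2u},\frac{K^2u^2}{k^3u^{3/2}}\Big\}
\le\min\Big\{\frac K{k^2},\frac{K^2}{k^3}\Big\}\le\frac{2K^2}{k^2(k+K)} .
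\]
Finally, $m/q\lesssim n/k$ and the scales $m$ of all the blocks sum to
$O(n)$, so the noise terms sum to $O(\sigma^2(n^2/k)(1+K/k))$. The combined
approximation has rank at most $k$. Dividing its error by $n$, we have proved
the following.

\begin{theorem}\label{thm:upper}
Let $0<\beta<2$ and $0\le\kappa\le2$. In every dimension, and for all
$1\le k\le n$, the process of Eq.~\ref{eq:sgd} satisfies
\[
\E R_k\lesssim\left(\frac{\Lambda^3}{k^3}+\frac{K^2}{k^2(k+K)}\right)\E V
+\frac{\sigma^2n}k\left(1+\frac Kk\right).
\]
\end{theorem}

For a random walk in flat space, the spectrum found by \citet{asd} gives
$R_k\approx\sigma^2n/(\pi^2k)$ when $1\ll k\ll n$. On a convex loss $K=0$, so
the noise term in Theorem~\ref{thm:upper} is a constant multiple of this
value, whatever the shape of the loss.

\section{Random walks as extremal trajectories}
\label{sec:lower}

We now show that no term in Theorem~\ref{thm:upper} can be reduced. We assume
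that $1\le k\le n/32$, and we write $e_0,e_1,\dots$ for orthonormal vectors.

\subsection{Prescribing a trajectory and its spectrum}

We will choose the trajectory first and find the loss afterwards.
\citet{taylor} proved that finitely many triples $(x_i,g_i,f_i)$ are the
points, gradients and values of a convex function on $\mathbb R^d$ with
$L$-Lipschitz gradient if and only if
$f_i-f_j-\ip{g_j}{x_i-x_j}\ge\|g_i-g_j\|^2/(2L)$ for all $i,j$. We apply this
to $f+\frac\kappa2\|x\|^2$. With $\Delta x=x_i-x_j$ and $\Delta g=g_i-g_j$,
the triples come from a function with curvature in $[-\kappa,\beta]$ as soon
as
\begin{equation}\label{eq:interp}
f_i-f_j-\ip{g_j}{\Delta x}+\frac\kappa2\|\Delta x\|^2
-\frac{\|\Delta g+\kappa\Delta x\|^2}{2(\beta+\kappa)}\ge0
\qquad\text{for all }i\ne j.
\end{equation}

We also need a lower bound on $R_k$. Let $\gamma,\gamma'\in[0,1]$, and
suppose that the vectors
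\[
z_t=x_{t+1}-(\gamma+\gamma')x_t+\gamma\gamma'x_{t-1}\qquad(1<t<n)
\]
are mutually orthogonal. Suppose also that $[1,n]$ contains $\nu\ge2k+1$
disjoint intervals, each of at least three times, and that there is a
$\theta>0$ such that
\[
\|z_t\|^2\ge\theta\,(1/h+1-\gamma)^2(1/h+1-\gamma')^2
\]
whenever $t$ is interior to one of these intervals and $h$ is its number of
times.

For such an interval $[a,a+h-1]$, let $p_t=\sin^2(\pi(t-a)/(h-1))$ on the
interval and $p_t=0$ elsewhere. Then $\sum_tp_tz_t=\sum_t\tilde p_tx_t$,
where $\tilde p_t=p_{t-1}-(\gamma+\gamma')p_t+\gamma\gamma'p_{t+1}$ is
supported in the same interval. The first and second differences of $p$ are
$O(1/h)$ and $O(1/h^2)$, so
$|\tilde p_t|\lesssim(1/h+1-\gamma)(1/h+1-\gamma')$. On the other hand,
$\sum_tp_t^2\gtrsim h$. The matrix with columns $x_t$ therefore maps the
$\nu$ orthonormal vectors $\tilde p/\|\tilde p\|$ to orthogonal vectors of
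squared norm $\gtrsim\theta$. Centering is a perturbation of rank one, so
$n\lambda_{\nu-1}\gtrsim\theta$. Since $\nu-1-k\ge\nu/3$, we obtain
\begin{equation}\label{eq:tail}
nR_k\gtrsim\nu\theta .
\end{equation}
We will also use the fact that appending coordinates to a trajectory cannot
decrease $R_k$.

\subsection{A gradient that is a random walk with decaying steps}
\label{sec:convex}

Let $a_t=(t+k)^{-3}$ for $t\le n$ and $a_{n+1}=0$, and define
\[
g_t=\sum_{s=t}^n\sqrt{a_s-a_{s+1}}\;e_s,\qquad
x_t=\sum_{s=t}^{n-1}g_s,\qquad
f_t=\sum_{s=t}^{n-1}\frac{a_s+a_{s+1}}2 .
\]
Then $x_{t+1}=x_t-g_t$ and $\ip{g_s}{g_t}=a_{\max(s,t)}$, so that
$\|g_i-g_j\|^2=|a_i-a_j|$. We have
\[
f_i-f_j-\ip{g_j}{x_i-x_j}=
\begin{cases}
\sum_{s=j}^{i-1}\frac12(a_s-a_{s+1})=\frac12(a_j-a_i),&i>j,\\[3pt]
\sum_{s=i}^{j-1}\big(\frac12(a_s+a_{s+1})-a_j\big)\ge\frac12(a_i-a_j),&i<j.
\end{cases}
\]
Thus Eq.~\ref{eq:interp} holds with $\kappa=0$ and $\beta=1$. The sequence
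$(x_t)$ is a trajectory of noiseless gradient descent on a convex loss, and
its gradient moves by mutually orthogonal steps.

Since $\|x_t\|\le\sum_{s\ge t}(s+k)^{-3/2}\lesssim(t+k)^{-1/2}$, we have
$nV\lesssim\Lambda$. For $\gamma=\gamma'=1$, the vectors $z_t=g_{t-1}-g_t$
are orthogonal, with $\|z_t\|^2\ge(t+k)^{-4}$. Let
$j_0=\lfloor\log_2(n/(16k))\rfloor\asymp\Lambda$ and
$q=\lceil(2k+1)/j_0\rceil\le3k$. For each $0\le j<j_0$, choose $q$ disjoint
intervals of $\lfloor2^{j+4}k/q\rfloor$ times inside $[2^{j+4}k,2^{j+5}k)$.
Eq.~\ref{eq:tail} applies with $\nu=j_0q$ and $\theta\asymp q^{-4}$, and it
gives
\begin{equation}\label{eq:low1}
R_k/V\gtrsim q^{-3}\gtrsim\min\{1,\Lambda^3/k^3\}.
\end{equation}

\subsection{Random walk with momentum}
\label{sec:momentum}

Let $\kappa>0$, $\beta=1$ and $\mu=\kappa/(1+\kappa)$. Consider any sequence
whose steps $u_t=x_{t+1}-x_t$, $1\le t\le n$, satisfy
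$\ip{u_s}{u_t}=c(|s-t|)$. Write $D(r)=\|x_{t+r}-x_t\|^2$, and set $g_t=-u_t$
and $f_t=-c(0)t$. For $|i-j|=r$ we have
$\|\Delta g\|^2=2\ip{\Delta g}{\Delta x}=2(c(0)-c(r))$. The left side of
Eq.~\ref{eq:interp} therefore equals
\[
\frac\mu2D(r)-\sum_{l=1}^r\big(c(0)-c(l)\big)\quad\text{if }i>j,\qquad
\frac\mu2D(r)+\sum_{l=1}^{r-1}\big(c(0)-c(l)\big)\quad\text{if }i<j.
\]
The second expression is never negative. The sequence is thus a noiseless
gradient descent trajectory provided that
\begin{equation}\label{eq:stationary}
\sum_{l=1}^r\big(c(0)-c(l)\big)\le\frac\mu2D(r)\qquad(1\le r<n).
\end{equation}

Take $c(l)=\gamma^l$. This is the high dimensional limit of a random walk
with momentum $\gamma$ whose velocity is in its stationary state. We have
$D(r)=r+2\sum_{j=1}^{r-1}(r-j)\gamma^j\le2r/(1-\gamma)$ and
\[
\sum_{l=1}^r(1-\gamma^l)=(1-\gamma)\sum_{j=0}^{r-1}(r-j)\gamma^j
\le(1-\gamma)D(r).
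\]
We choose $1-\gamma=\mu/4\asymp\kappa$. Then Eq.~\ref{eq:stationary} holds
with a factor of two to spare, and $V\lesssim n/\kappa=n^2/K$.

Suppose that $k\ge K$. For $\gamma'=1$, the vectors
$z_t=u_t-\gamma u_{t-1}$ are orthogonal, with
$\|z_t\|^2=1-\gamma^2\asymp\kappa$. We use $2k+1$ intervals of
$h=\lfloor n/(2k+1)\rfloor\le1/\kappa$ times, so that
$\theta\asymp\kappa h^4$. Eq.~\ref{eq:tail} gives $R_k\gtrsim\kappa n^3/k^3$,
and hence $R_k/V\gtrsim K^2/k^3$.

Suppose instead that $k<K$. We append to the walk the $2k$ coordinates
\begin{equation}\label{eq:loop}
y_t=A\big(\cos(2\pi jt/n),\ \sin(2\pi jt/n)\big)_{j=1}^k,
\end{equation}
with $A^2=c_2n^2/k^3$. The sequence $(y_t)$ has $2k$ PCA variances equal to
$A^2/2$. Its steps have correlation
$c'(l)=4A^2\sum_{j\le k}\sin^2(\pi j/n)\cos(2\pi jl/n)$, and
\[
c'(0)-c'(l)\lesssim c_2\min\{1,kl/n\}\le c_2\min\{1,\kappa l\}
\lesssim c_2(1-\gamma^l).
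\]
If $c_2$ is a small constant, the new coordinates at most double the left
side of Eq.~\ref{eq:stationary}, so that condition still holds. Now
$R_k\ge kA^2/2\asymp n^2/k^2$ and $V\lesssim n^2/K+n^2/k^2$. In both cases,
therefore,
\begin{equation}\label{eq:low2}
R_k/V\gtrsim\min\Big\{1,\frac{K^2}{k^2(k+K)}\Big\}.
\end{equation}

\subsection{Ornstein-Uhlenbeck processes}

Let $\zeta_t$ be independent uniform signs, let $\alpha=k/n$, and take
$F_t(x)=\frac\alpha2\|x\|^2-\sigma\zeta_t\ip{e_t}x$ and $x_1=0$. Then
$x_{t+1}=(1-\alpha)x_t+\sigma\zeta_te_t$, so
$\|x_t\|^2\le\sigma^2/\alpha$. We apply Eq.~\ref{eq:tail} with
$\gamma=1-\alpha$, $\gamma'=0$, and $2k+1$ intervals of
$\lfloor n/(2k+1)\rfloor$ times. Here $\theta\asymp\sigma^2n^2/k^2$, and so
\begin{equation}\label{eq:low3}
R_k\asymp V\asymp\sigma^2n/k .
\end{equation}

\subsection{Directed motion driven by noise}

The last term of Theorem~\ref{thm:upper} matters only when $K>k$. It reflects
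the fact that a nonconvex landscape can turn noise into steady motion, as a
Brownian ratchet does \citep{reimann}. Let $1<\beta<2$ and $K>k$. Take $y_t$
from Eq.~\ref{eq:loop}, now with $A^2=c_3\kappa\sigma^2n^2/k^3$, in
coordinates orthogonal to all the $e_t$. Its steps $u_t=y_{t+1}-y_t$ have a
common length $v$, with $v^2\le4\pi^2c_3\kappa\sigma^2$. We prescribe the
$2n$ triples
\[
(y_t\pm\sigma e_t,\ -u_t\pm\sigma e_t,\ 0),\qquad1\le t\le n .
\]
For two distinct triples, write $\Delta x=\Delta y+b$ and
$\Delta g=-\Delta u+b$, where $b$ is the part in the span of the $e_t$. Then
$\|b\|^2\ge2\sigma^2$, and $-\ip{g_j}{\Delta x}=\ip u{\Delta y}+\|b\|^2/2$,
where $u$ is the step belonging to the triple $j$. The left side of
Eq.~\ref{eq:interp} equals
\[
\frac{(1+\kappa)(\beta-1)}{2(\beta+\kappa)}\|b\|^2
+\Big[\ip u{\Delta y}+\frac\kappa2\|\Delta y\|^2
-\frac{\|\kappa\Delta y-\Delta u\|^2}{2(\beta+\kappa)}\Big].
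\]
The first term is at least $(\beta-1)\sigma^2/2$. The bracket is at least
$\frac\kappa6\|\Delta y\|^2-3v\|\Delta y\|-2v^2\ge-18v^2/\kappa$. For a small
constant $c_3$, an interpolating loss $f$ therefore exists.

Take $F_t(x)=f(x)-\sigma\zeta_t\ip{e_{t+1}}x$ and $x_1=y_1+\sigma e_1$. By
induction, $x_{t+1}=y_{t+1}+\sigma\zeta_te_{t+1}$. Hence $R_k\ge kA^2/2$ and
$V\le kA^2+\sigma^2$, which gives
\begin{equation}\label{eq:low4}
R_k\asymp V\asymp\sigma^2nK/k^2 .
\end{equation}

\subsection{The worst case}

Replacing $F_t(x)$ by $s^2F_t(x/s)$ multiplies the trajectory and the noise
by $s$ and leaves the curvature unchanged. Given $V_0>0$, we can thus scale
the two noiseless examples so that $V=V_0$, and scale down the two noisy ones
if necessary so that $V\le V_0$. In every example $V$ and $R_k$ are
deterministic. Choosing the best of Eqs.~\ref{eq:low1}, \ref{eq:low2},
\ref{eq:low3} and~\ref{eq:low4} yields the converse of
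Theorem~\ref{thm:upper}.

\begin{theorem}\label{thm:lower}
Let $1<\beta<2$, $0\le\kappa\le2$, $\sigma\ge0$, $V_0>0$ and
$1\le k\le n/32$. There is a process of the form of Eq.~\ref{eq:sgd}, in
dimension at most $2n$, for which $V\le V_0$ and
\[
R_k\gtrsim\min\left\{V_0,\
\left(\frac{\Lambda^3}{k^3}+\frac{K^2}{k^2(k+K)}\right)V_0
+\frac{\sigma^2n}k\left(1+\frac Kk\right)\right\}.
\]
If $\sigma=0$ or $\kappa=0$, this also holds for $\beta=1$.
\end{theorem}

Let $k_\varepsilon$ be the smallest $k$ with $R_k\le\varepsilon V$. We bound
it from above by solving for $k$ in Theorem~\ref{thm:upper}. We bound it from
below by taking $k=\lfloor\max\{\frac12\log n,\sqrt K\}\rfloor$ in
Theorem~\ref{thm:lower}, which gives $R_k\gtrsim V$.

\begin{corollary}\label{cor:dim}
Under the assumptions of Theorem~\ref{thm:upper}, noiseless gradient descent
with $n\ge2$ satisfies
\[
k_\varepsilon\lesssim\varepsilon^{-1/3}\log n
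+\min\big\{(K/\varepsilon)^{1/2},\,(K^2/\varepsilon)^{1/3}\big\}
\qquad(0<\varepsilon<1).
\]
For $1\le\beta<2$, any sufficiently small fixed $\varepsilon$, and large $n$,
the largest possible value of $k_\varepsilon$ is of order $\log n+\sqrt K$.
\end{corollary}

The $n$ iterates can span $n-1$ dimensions, but almost all of their variance
lies in $O(\log n)$ dimensions if the loss is convex. Since $K\le2n$, it lies
in $O(\sqrt n)$ dimensions however rugged the loss may be.

\subsection{Unstable learning rates}
\label{sec:edge}

The threshold $\beta=2$ cannot be raised. Let $\beta>2$ and $\kappa=0$, put
$A^2=1/(4(\beta-2))$, and take
\[
x_t=(-1)^tAe_0+e_t,\qquad g_t=x_t-x_{t+1},\qquad f_t=0 .
\]
If $i\ne j$ have the same parity, then $-\ip{g_j}{\Delta x}=1$ and
$\|\Delta g\|^2=4$. If they have opposite parity, then
$-\ip{g_j}{\Delta x}\ge4A^2+1$ and $\|\Delta g\|^2\le16A^2+6$.
Eq.~\ref{eq:interp} holds in both cases. This is therefore noiseless gradient
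descent on a convex loss, and yet
\[
\frac{R_k}V\ge\frac{1-(k+1)/n}{1+A^2}\qquad(k<n).
\]
A fixed share of the variance is spread evenly over about $n$ components. The
worst case dimension on convex losses thus jumps from order $\log n$ to order
$n$ as $\eta L$ passes through $2$.

\section{An explicit bound for gradient flow}

We have not optimized the constants above. In continuous time a simpler
inequality holds with a sharp constant. Let $\dot x=-\nabla f(x)$ on $[0,T]$,
where $f$ is continuously differentiable and $f+\frac\ell2\|x\|^2$ is convex.
We perform PCA with the uniform measure on $[0,T]$. For $s<t$,
\[
\frac{\partial}{\partial s}\frac{\|x_s-x_t\|^2}2
=\ip{\nabla f(x_s)}{x_t-x_s}
\le-\int_s^t\|\dot x_u\|^2du+\frac\ell2\|x_s-x_t\|^2 .
\]
Integrating over $0<s<t<T$ gives
\[
\frac1T\int_0^Tu(T-u)\|\dot x_u\|^2du
\le\frac12\big(\|x_0-\bar x\|^2+(1+\ell T)V\big).
\]
Let $c_j$ be the coefficients of $x$ in the orthonormal Legendre polynomials
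of $[0,T]$. By Legendre's equation and Bessel's inequality, the left side is
at least $\sum_jj(j+1)\|c_j\|^2$. The optimality of PCA gives
$\sum_{j>k}\|c_j\|^2\ge R_k$ for every $k\ge0$. Summing these inequalities
with weights $2(k+1)$, we find that the explained variance ratios
$\rho_j=\lambda_j/V$ of a nonconstant trajectory obey
\begin{equation}\label{eq:sumrule}
\sum_{j\ge1}j(j+1)\rho_j\le
\frac12\left(1+\ell T+\frac{\|x_0-\bar x\|^2}V\right).
\end{equation}
When $f$ is linear and $\ell=0$, both sides equal $2$.

Every quantity in Eq.~\ref{eq:sumrule} except $\ell$ can be read off the
trajectory, so it gives a computable lower bound on the negative curvature of
the loss. For example, a random walk has $\rho_j=6/(\pi^2j^2)$ and
$\|x_0-\bar x\|^2=2V$. A gradient flow that matches these values for
$j\le k$ must have $\ell T\ge12k/\pi^2-3$.

\section{Consequences for linear models and neural networks}

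On a quadratic loss with a minimum, the displacements of the iterates from
that minimum form a Krylov matrix, whose singular values fall at least as
fast as $\exp(-ck/\log n)$ \citep{bt}. Corollary~\ref{cor:dim} shows that the
scale $\log n$ persists for every convex loss, including logistic regression
on separable data, which has no minimum. Section~\ref{sec:convex} shows that
the exponential decay does not persist, and must be replaced by a cubic law.

The results also apply directly to nonlinear networks. Consider the two-layer
network $H^{-1/2}\sum_{i=1}^Hs_i\tanh\ip{\vartheta_i}u$, with fixed signs
$s_i$, trainable weights $\vartheta_i$ and inputs $\|u\|\le1$. We train it on
the logistic loss with $\eta\le1$. The gradient of the output has norm at
most $1$. Its Hessian is block diagonal with norm at most $H^{-1/2}$, a
scaling emphasized by \citet{liu}. Every minibatch loss, multiplied by
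$\eta$, therefore has curvature in $[-\eta H^{-1/2},5/4]$. For full batch
training we obtain
\[
k_\varepsilon\lesssim\varepsilon^{-1/3}\log n
+H^{-1/4}\sqrt{\eta n/\varepsilon}
\]
for every data set, width, initialization and training time. The weights need
not stay near their initial values. For minibatches of $b$ independent
samples, Theorem~\ref{thm:upper} applies with $\sigma^2=\eta^2/b$.

For deeper networks, we note that when $\sigma=0$ the proof uses
Eqs.~\ref{eq:curv1} and~\ref{eq:curv2} only at pairs of iterates. If the loss
is twice continuously differentiable, it is then enough that the Hessian
bounds hold on the segments joining those pairs.

We can now say what a spectrum like that of a random walk reveals. Suppose
that $\E R_k\ge c_0\E V/k$ for a fixed $c_0>0$, at some $k$ larger than a
sufficiently large multiple of $\log^{3/2}n$. The first term of
Theorem~\ref{thm:upper} is too small to account for this. Hence, with
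constants depending on $c_0$,
\[
\sigma^2n\gtrsim\E V\qquad\text{or}\qquad K\gtrsim k .
\]
Either the accumulated noise is at least of the order of the whole variance
of the trajectory, or the loss has negative curvature of order at least
$k/(\eta n)$.

PCA cannot tell these two causes apart. Let $x_t=e_1+\dots+e_t$, which has
exactly the Gram matrix of an infinite dimensional random walk. Let
$\beta=\kappa=(1+\sqrt5)/2$, and set $g_t=-e_{t+1}$ and $f_t=-\beta t/4$.
Since $1+\beta=\beta^2$, the left side of Eq.~\ref{eq:interp} equals
$1-\beta/2$ for $i>j$ and $\beta(j-i-1)/2$ for $i<j$. Both are nonnegative.
Noiseless gradient descent at a stable learning rate can therefore reproduce
the entire spectrum and all the Lissajous curves of \citet{asd}.

\section{Conclusions}

We have determined, up to constants, the largest residual PCA variance of
gradient descent and SGD in terms of the number of steps, the negative
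curvature and the noise. Without noise, a low dimensional trajectory is
forced by a stable learning rate, and requires no special structure in the
loss or the data. What PCA can certify about training comes from the tail of
the spectrum: a tail heavier than $(\log n/k)^3$, by more than a constant
factor, requires noise, negative curvature or instability.

Our analysis assumes a constant learning rate and does not cover optimizers
with momentum or adaptive preconditioning. In particular it does not apply as
it stands to the ResNet run of \citet{asd}. Deep networks are also often
trained at the edge of stability \citep{cohen}. Section~\ref{sec:edge} shows
that any explanation of low dimensionality beyond that edge must use more
about the network than bounds on its curvature.

\end{document}
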